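# Integer points in dilated binary psd, cut and boolean quadric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Letchford and Sørensen related the binary positive semidefinite (psd) polytope to the cut, boolean quadric, multicut and clique partitioning polytopes. We ask how many integer points these five polytopes contain when they are dilated by a fixed integer $k$ and the number $n$ of nodes grows. Counts are measured by their exponent to base $n^n$. The exponent is $\lfloor k/2\rfloor$ for the cut polytope when $k\le15$, $\lfloor k/4\rfloor$ for the boolean quadric polytope when $k\le31$, and $k$ for the other three when $k\le7$. As $k\to\infty$, the upper and lower exponents are asymptotic to $k^2/32$ for the cut polytope and to $k^2/128$ for the boolean quadric polytope. For the other three, they lie between $(1-o(1))k^2/18$ and $(k^2+4)/8$.

**Keywords** Polyhedral combinatorics · Semidefinite programming · Cut polytope · Lattice points · Signed graphs

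**Mathematics Subject Classification** 90C57 · 90C22 · 52B20 · 05C50

## 1 Introduction

Let $Q$ be a polytope with binary vertices and let $k$ be a positive integer. The *dilate* $kQ$ can contain two kinds of integer points:

- sums of $k$ vertices of $Q$,
- points that can be formed from the vertices only with fractional multipliers.

For example, $n$ independent fair coins show that the point with all $x_i=2$ and all $y_{ij}=1$ lies in the fourth dilate of the boolean quadric polytope. For $n\ge4$ it is of the second kind, since a decomposition would give $n+1$ orthogonal sign vectors in $\mathbb R^4$.

Letchford and Sørensen [13] showed that every binary psd matrix is a sum of symmetric rank one binary matrices. They used the convex hull of these matrices to link four classical polytopes. Here we ask how many integer points the five polytopes acquire under a fixed dilation. For a family $Q=(Q_n)$, let $\underline e(Q,k)$ and $\overline e(Q,k)$ be the lower and upper limits, as $n\to\infty$, of

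$$\frac{\log(\text{number of integer points in }kQ_n)}{n\log n}.$$

The following table summarises our results. Each entry applies to both exponents.

| Polytope | Small $k$ | As $k\to\infty$ |
|---|---|---|
| Boolean quadric | $\lfloor k/4\rfloor$ for $k\le31$ | $(1+o(1))k^2/128$ |
| Cut | $\lfloor k/2\rfloor$ for $k\le15$ | $(1+o(1))k^2/32$ |
| Binary psd, clique partitioning, multicut | $k$ for $k\le7$ | between $(1-o(1))k^2/18$ and $(k^2+4)/8$ |

The upper bounds use only semidefiniteness. Thus, to leading order in $k$, the cut polytope has the same exponent as its semidefinite relaxation. The matching lower bound comes from a rounding procedure that is asymptotically lossless on suitable sparse matrices.

De Meijer and Sotirov [4] counted binary psd matrices of bounded rank, which concerns the case $k=1$. Integer psd matrices with larger entries are discussed by Dür and Sotirov [6]. Indecomposable points for cut cones and polytopes are well known [5,18]. We know of no earlier determination of the exponents above for $k\ge2$, beyond trivial cases.

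Section 2 contains definitions and some elementary counts. Section 3 proves an inequality for sparse matrices, from which the upper bounds are derived in Sect. 4. The rounding procedure and the quadratic lower bounds appear in Sect. 5. Open questions are collected in Sect. 6.

## 2 The five polytopes

This section fixes notation (Sect. 2.1) and describes two sources of integer matrices (Sect. 2.2).

### 2.1 Definitions

The *binary psd polytope* $\mathcal P_n$ is the convex hull of the binary psd matrices of order $n$, in the coordinates $x_i=M_{ii}$ and $y_{ij}=M_{ij}$ for $i<j$. The matrices of rank at most one give the *boolean quadric polytope* $\mathrm{BQP}_n$. Those with unit diagonal correspond to partitions of the nodes, and their vectors $y$ give the *clique partitioning polytope* $\mathrm{CPP}_n$. Its image under $y\mapsto\mathbf 1-y$ is the *multicut polytope* $\mathrm{MCUT}_n$. Multicuts with at most two parts give the *cut polytope* $\mathrm{CUT}_n$.

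All five contain the origin, so the counts are non-decreasing in $k$. Since $\mathrm{CPP}_n$ is both the face $x=\mathbf 1$ and the projection of $\mathcal P_n$ [13, Propositions 8 and 9], the counts for $\mathcal P_n$, $\mathrm{CPP}_n$ and $\mathrm{MCUT}_n$ agree within a factor $(k+1)^n$. These three families therefore have the same exponents.

For $q\in\{2,3\}$, let $\mathcal C_q$ be the convex set of matrices $\operatorname{Re}\mathbb E[\zeta\zeta^*]$, where $\zeta$ is a random vector of $q$th roots of unity. Let $N_q(n,m)$ be the number of integer matrices of order $n$ in $m\,\mathcal C_q$. We write $\|\cdot\|$ for the Euclidean and operator norms, and define

$$c(0)=0,\qquad c(K)=\max\{K,\ (K^2+4)/8\}\quad(K\ge1).$$

**Lemma 1** *Both $2m\,\mathrm{CUT}_n$ and $4m\,\mathrm{BQP}_n$ contain at least $N_2(n,m)$ integer points, and $3m\,\mathrm{CPP}_n$ contains at least $N_3(n,2m)$.*

*Proof* Multiplying $\zeta$ by an independent uniform root, we may assume that its coordinates are uniform. If $X\in\mathcal C_2$, then $y_{ij}=(1-X_{ij})/2$ defines a point of $\mathrm{CUT}_n$, and $x_i=1/2$, $y_{ij}=(1+X_{ij})/4$ defines a point of $\mathrm{BQP}_n$. If $X\in\mathcal C_3$, then $\Pr(\zeta_i=\zeta_j)=(1+2X_{ij})/3$ defines a point of $\mathrm{CPP}_n$. These maps are injective, and the stated dilations clear the denominators. □

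### 2.2 Some elementary counts

**Lemma 2** *For fixed $m$, there are $n^{(m+o(1))n}$ distinct sums of $m$ binary psd matrices with unit diagonal. They all lie in $m\,\mathcal C_2$.*

*Proof* There are at most $n^n$ partitions. For fixed $s$, at least $n^{(1-1/s)n}2^{-O(n)}$ of them have all parts of size at most $s$. A sum of $m$ such matrices has at most $msn$ non-zero entries, so it arises in $2^{O(n)}$ ways. Now let $s$ grow. For the last claim, give each part an independent random sign. □

**Lemma 3** *For fixed $d\ge2$ and $g\ge3$, there are at least $n^{(d/2-o(1))n}$ bipartite graphs on $n$ labelled nodes with maximum degree at most $d$ and girth greater than $g$.*

*Proof* Take two sides of size $h=\lfloor n/2\rfloor$, put $b=d^{g+1}$, and add $d$ matchings in turn. In each matching, the first $h-b$ left nodes successively choose an unmatched right node at distance greater than $g$ in the current graph. This gives at least $(h-b)!$ choices per matching. Each graph arises at most $d^{dh}$ times. □

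We will use the following theorem of Marcus, Spielman and Srivastava [14]: the edges of a bipartite graph of maximum degree at most $d$, where $d\ge2$, can be signed so that the signed adjacency matrix satisfies

$$\|A\|\le2\sqrt{d-1}. \tag{1}$$

## 3 Sparse matrices

In this section we show that a sparse, locally positive definite matrix can be recovered from few of its edges. We introduce a potential (Sect. 3.1), study it under deletion and splitting of nodes (Sects. 3.2 and 3.3), and combine the two operations (Sect. 3.4).

### 3.1 Generating sets and a potential

Fix a real $K\ge2$ and an integer $\Delta\ge2$, and write $c=c(K)$. Considering $K\le4$ and $K\ge4$ separately gives

$$c\ge K,\qquad 12(c-1)\ge K^2. \tag{2}$$

The graph $(V,E)$ of a symmetric matrix has an edge for each non-zero off-diagonal entry. A *network* is a real symmetric matrix whose graph has maximum degree at most $\Delta$, whose diagonal entries are at most $K$, and whose edge entries have absolute value at least 1. It is *$r$-definite* if the principal submatrix on every ball $B_r(v)$ of radius $r$ is positive definite.

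An edge set *$r$-generates* the graph if the remaining edges can be added one at a time, each closing a cycle of length at most $r$. Let $\mu_r(M)$ be the least size of such a set. This is a variant of Elek's combinatorial cost [7].

**Proposition 1** *For every $\gamma>0$ there is an $r$ such that every $r$-definite network satisfies*

$$\mu_r(M)\le (c/K)\operatorname{tr}M+\gamma|E|.$$

When the girth is large, $\mu_r=|E|$, and we obtain an average degree bound of the Alon–Boppana type (see Hoory [11]). The difficulty lies in allowing short cycles with arbitrary signs.

Suppose that $v\notin U$ and that $M$ is positive definite on $U+v$. Define

$$\kappa(v,U)=M_{vU}M_{UU}^{-1}M_{Uv},\qquad f(v,U)=\frac{\kappa(v,U)}{K-M_{vv}+\kappa(v,U)},$$

with $f=0$ when $\kappa=0$. In a Gram representation, $\kappa(v,U)$ is the squared length of the projection of $v$ onto the span of $U$. Hence $\kappa$ and $f$ are non-decreasing in $U$, and $\kappa<M_{vv}$, so that $f\le M_{vv}/K$. Also, $\kappa\ge1/K$ if $U$ contains a neighbour of $v$.

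Write $\kappa_r(v)$ and $F_r(v)$ for the values of $\kappa$ and $f$ at $U=B_r(v)-v$. Our potential is

$$\Phi_r(M)=\sum_vF_r(v)\le\operatorname{tr}M/K.$$

**Lemma 4** *Let $vw$ be an edge with $v,w\notin U$, and let $M$ be positive definite on $U+v+w$. Put $f_v=f(v,U)$ and $f_v^+=f(v,U+w)$, and define $f_w,f_w^+$ symmetrically.*

(a) *If $U=\emptyset$, then $f_v^++f_w^+\ge1/c$.*

(b) *If $f_v^+,f_w^+<1/c$, then*

$$(f_v^+-f_v)+(f_w^+-f_w)\ge\tfrac12(1/c-f_v^+)+\tfrac12(1/c-f_w^+).$$

*Proof* Eliminating $U$ leaves a Schur complement $\begin{pmatrix}\alpha&s\\s&\beta\end{pmatrix}$ on $\{v,w\}$, with $0<\alpha,\beta\le K$. We have $\kappa(v,U)=M_{vv}-\alpha$ and $\kappa(v,U+w)=\kappa(v,U)+s^2/\beta$.

(a) Here $|s|\ge1$. The sum is therefore at least $1/(1+a)+1/(1+b)$, where $a=\beta(K-\alpha)$ and $b=\alpha(K-\beta)$. With $h=K^2/4\ge1$, we have $ab\le h^2$. Increasing $a$ and $b$ only lowers the bound, so assume $ab=h^2$. The bound then equals

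$$1-\frac{h^2-1}{1+a+b+h^2}\ge\frac2{1+h}\ge\frac1c.$$

(b) If $\alpha=K$, then $M_{vv}=K$ and $s=M_{vw}\ne0$, giving $f_v^+=1$. Thus $\alpha<K$, and similarly $\beta<K$. Put

$$P=\sqrt{\alpha\beta},\qquad Q=\sqrt{(K-\alpha)(K-\beta)},\qquad \bar f=(f_v+f_w)/2<1/K.$$

Then $P+Q\le K$. By the Cauchy–Schwarz inequality,

$$|s|\ge1-\sqrt{\kappa(v,U)\kappa(w,U)}\ge1-\bar fQ\ge\frac{P+(1-K\bar f)Q}{K}.$$

Hence $s^2\ge4PQ(1-K\bar f)/K^2$. A direct calculation gives

$$f_v^+-f_v=(1-f_v^+)\frac{s^2}{\beta(K-\alpha)},$$

and symmetrically for $w$. Let $D$ be the left-hand side in (b). By the arithmetic–geometric mean inequality and (2),

$$D\ge\Big(1-\frac1c\Big)\frac{2s^2}{PQ}\ge\frac{8(c-1)}{K^2}\Big(\frac1c-\bar f\Big)\ge\frac23\Big(\frac1c-\bar f\Big).$$

This rearranges to $D\ge1/c-\bar f-D/2$, which is the claim. □

### 3.2 Deleting nodes

Call a graph *reduced* if each component is a single edge or has minimum degree at least two.

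**Lemma 5** *Let $M$ be a $(t+1)$-definite network with a reduced graph, and let $0<\eta\le1$. There is a set $T$ of at least $\eta|V|/(4\Delta)$ nodes such that*

$$\Phi_t(M-S)\le\Phi_{t+1}(M)-(1/c-\eta)|S|$$

*whenever the nodes of $S\subseteq T$ are at pairwise distance at least three.*

*Proof* For an edge $vw$, let $U=(B_t(v)\cup B_t(w))\setminus\{v,w\}$ and put $\delta(v,w)=f(w,U+v)-f(w,U)$. Define

$$g(v)=F_{t+1}(v)+\sum_{w\sim v}\delta(v,w)\le\Delta+1.$$

If $v\in S$, the term of its neighbour $w$ is at least $f(w,U+v)$ in $\Phi_{t+1}(M)$ and at most $f(w,U)$ in $\Phi_t(M-S)$. No term increases. So the potential falls by at least $\sum_{v\in S}g(v)$, and we take $T=\{v:g(v)\ge1/c-\eta\}$.

Let $V_0$ consist of the nodes of degree at least two with $F_{t+1}(v)<1/c$. Every other node has $g(v)\ge1/c$, using Lemma 4(a) for single edges, and so lies in $T$. Sum Lemma 4(b) over the edges inside $V_0$, noting that $f_v^+\le F_{t+1}(v)$. At most $\Delta|T|$ edges leave $V_0$, so

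$$\sum_{v\in V_0}\sum_{w\sim v}\delta(v,w)\ge\sum_{v\in V_0}\big(1/c-F_{t+1}(v)\big)-\Delta|T|/2.$$

Consequently,

$$-\Delta|T|/2\le\sum_{v\in V}(g(v)-1/c)\le(\Delta+1)|T|-\eta(|V|-|T|),$$

which gives the bound on $|T|$. □

### 3.3 Splitting nodes

Relate two edges at a node if they lie on a common cycle of length at most $L$. The classes of the equivalence relation that this generates are the *$L$-classes* at the node. The *$L$-split* replaces each node $v$ by one copy $(v,C)$ for each class $C$, incident with the edges in $C$.

Every cycle of length at most $L$ survives the split. An edge on no such cycle becomes a component, so the split graph is reduced. Moreover, splitting cannot decrease any $\mu_r$. Indeed, a cycle in the split graph projects to a closed trail, and each edge of a closed trail lies on a cycle within that trail.

**Lemma 6** *Let $t\ge1$ and $L\ge L(t):=\Delta^{t^2+t+1}$. If $M$ is an $L$-definite network without isolated nodes, its $L$-split is the graph of a $t$-definite network $M'$ with*

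$$\Phi_t(M')\le\Phi_L(M)+2\Delta K^2|E|/t.$$

*Proof* By monotonicity, we can choose $r\in\{t,2t,\dots,t^2\}$ so that the numbers $\varepsilon_v=\kappa_{r+t}(v)-\kappa_r(v)$ sum to at most $K|V|/t\le2K|E|/t$.

Fix $v$, and let $G$ be the graph induced on $B_{r+t}(v)$. It has at most $L$ nodes, which gives the following property:

(∗) Edges of $G$ in different classes at a node $u$ lead to different components of $G-u$.

For any node $u$, let the *branch* $N(u,C)$ consist of the nodes other than $u$ reached by paths of length at most $r$ that leave $u$ through $C$. By (∗), the branches at $v$ partition $B_r(v)-v$, with no edges between them. Writing $\kappa_{v,C}=\kappa(v,N(v,C))$, we obtain $\kappa_r(v)=\sum_C\kappa_{v,C}$. Define $M'$ by keeping all edge entries and giving each copy $(v,C)$ the diagonal entry

$$M_{vv}-\sum_{C'\ne C}\kappa_{v,C'}.$$

Let $B'$ be the ball of radius $t$ about $(v,C)$ in the split graph, and let $B$ be its projection. The projection is injective. Otherwise, a shortest path in $B'$ joining two copies of any one node would project to a cycle contradicting (∗).

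Now let $(u,C_u)\in B'$. Every other node of $B$ is reached from $u$ by a path starting in $C_u$. By (∗), $u$ separates $B-u$ in $G$ from each branch $N(u,C')$ with $C'\ne C_u$. It follows that $B$ and $B'$ induce the same graph. It also follows that these branches, taken over all $u\in B$, are disjoint and mutually non-adjacent, and that each is attached to $B$ only at its own node $u$.

Thus the submatrix of $M'$ on $B'$ is a Schur complement: restrict $M$ to $B$ and these branches, and eliminate the branches. In particular, it is positive definite. Eliminating all remaining nodes except $(v,C)$ leaves at least $M_{vv}-\kappa_{r+t}(v)$. The value of $\kappa_t$ at $(v,C)$ is therefore at most $\kappa_{v,C}+\varepsilon_v$, and the value of $F_t$ is at most

$$\frac{\kappa_{v,C}+\varepsilon_v}{K-M_{vv}+\kappa_r(v)}.$$

The denominator is at least $1/K$. Summing over $C$ gives at most $F_r(v)+\Delta K\varepsilon_v$, and summing over $v$ completes the proof. □

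### 3.4 Proof of Proposition 1

Let $\Theta_r$ be the supremum of $(\mu_r-c\Phi_r)/|E|$ over $r$-definite networks with at least one edge. These numbers are at most 1 and non-increasing in $r$. It suffices to rule out a positive limit $\Theta$.

Suppose that $\Theta>0$. Put $\eta=\Theta/(2c)$, $J=\lceil8\Delta^2/\eta\rceil$ and $\ell_0=3$. Given $\ell_i$, set $\sigma_i=\eta/(4\Delta^{\ell_i+3})$ and choose $t_i\ge\ell_i$ with

$$\Theta_{t_i}-\Theta+(2c\Delta K^2+1)/t_i<\Theta\sigma_i/2. \tag{3}$$

Then put $\ell_{i+1}=L(t_i+1)$.

Choose an $\ell_J$-definite network $M$, without isolated nodes, whose ratio at radius $\ell_J$ is at least $\Theta-1/\ell_J$. The total number of $L$-classes is at most $2|E|$ and is non-increasing in $L$. For some $i<J$, it therefore drops by at most $2|E|/J$ between $\ell_i$ and $\ell_{i+1}$. Write $\ell=\ell_i$ and $t=t_i$. Apply Lemma 6 with parameters $t+1$ and $\ell_{i+1}$ to obtain $M'$.

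The network $M'$ has at least $2|E|/\Delta$ nodes, so Lemma 5 gives $|T|\ge\eta|E|/(2\Delta^2)$. At least half of the nodes of $T$ consist of a single $\ell$-class. Choose among them greedily a set $S$ with pairwise distances greater than $\ell$ and $|S|\ge\sigma_i|E|$.

A $t$-generating set for $M'-S$, together with one edge at each node of $S$, is $t$-generating for $M'$. Combining this with Lemmas 5 and 6,

$$\mu_t(M'-S)-c\Phi_t(M'-S)\ge\Big(\Theta-\frac{2c\Delta K^2+1}{t}\Big)|E|-\frac\Theta2|S|.$$

Deleting $S$ removes at least $|S|$ edges, so the left-hand side is at most $\Theta_t|E|-\Theta|S|$. This contradicts (3). □

## 4 Upper bounds

We now remove the degree restriction. The tools are given in Sect. 4.1, integer psd matrices are counted in Sect. 4.2, and the polytopes are treated in Sect. 4.3. The idea of removing large cliques goes back to Hoffman [10]; see [3] for signed graphs.

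### 4.1 Approximate Gram matrices

An *$\eta$-model* of a symmetric integer matrix $M$ is a family of vectors with $|\langle p_u,p_v\rangle-M_{uv}|\le\eta$ for all $u,v$. In this subsection, $M$ has order $n$ and diagonal at most $B\ge1$, and $\eta$ is sufficiently small in terms of $B$. The first lemma uses the perceptron argument [16].

**Lemma 7** *If $M$ has an $\eta$-model and $M-v$ is given, there are at most $n^{O_B(1)}$ possibilities for row $v$.*

*Proof* Start with the vector $a=0$. While some $u\ne v$ has $|M_{vu}-(Ma)_u|\ge1/2$, change $a_u$ by $1/(2B)$ with the sign of this difference. Each step lowers $(e_v-a)^TM(e_v-a)$ by at least $1/(4B)$.

After $4B(B+1)$ steps, this quantity would be at most $-1$. But the model shows that it would be at least $-\eta(2B+3)^2>-1$. So the process stops earlier. The list of steps and $M-v$ determine $(Ma)_u$ for $u\ne v$, and rounding recovers $M_{vu}$. Finally, $M_{vv}\in\{0,\dots,B\}$. □

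A set $S$ of nodes whose vectors have mean $z$ is *$\eta$-flat* if

$$\sum_{u\in S}\langle p_u-z,w\rangle^2\le\eta|S|\,\|w\|^2\quad\text{for all }w.$$

To *centre* $S$ is to replace $p_u$ by $p_u-z$ for each $u\in S$.

**Lemma 8** *Centring $h$ disjoint $\eta$-flat sets in an $\eta$-model of $M$ gives an $O_B(\sqrt\eta)$-model of an integer matrix $M'$ with diagonal at most $4B$. Given $M'$ and the sets, there are at most $n^{O_B(h)}$ possibilities for $M$.*

*Proof* Let the means be $z_1,\dots,z_h$. If $\|w\|^2\le B+1$, flatness shows that $\langle z_i,w\rangle$ is within $O_B(\sqrt\eta)$ of some $\langle p_u,w\rangle$. Take first $w=p_v$ and then $w=z_j$. All inner products among the old vectors and the means are thus within $O_B(\sqrt\eta)$ of integers.

The same then holds for the new vectors and the means. Their rounded Gram matrix has diagonal at most $4B$, extends $M'$ by $h$ rows, and determines $M$. Apply Lemma 7 to these rows in turn. □

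### 4.2 Integer psd matrices

**Proposition 2** *For each integer $m\ge0$ and each $\theta>0$ there is an $\eta>0$ such that, for large $n$, at most $n^{(c(m)+\theta)n}$ integer matrices of order $n$ with diagonal at most $m$ have an $\eta$-model.*

*Proof* For small $\eta$, all entries lie in $[-m,m]$ and the diagonal is non-negative. This settles $m=0$. If $m=1$ and $M_{uv}=\pm1$, then $p_u$ is close to $\pm p_v$, so the two rows agree up to sign. The position and sign of the first non-zero entry of each row then determine $M$, giving at most $(2n+1)^n$ matrices.

Let $m\ge2$ and $K=m+\theta$. Since $c$ is continuous at $m$, it suffices to obtain the exponent $c(K)+O_m(\theta)$.

Call a set *homogeneous* if all off-diagonal entries within it equal the same integer $a\ge1$. In an $\eta$-model, the centred Gram matrix of a homogeneous $N$-set has norm at most $m+N\eta$. The set is therefore $(m/N+\eta)$-flat. For large $N$ and small $\eta$, centring it lowers each of its diagonal entries by $a$.

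*Matrices without homogeneous sets.* If there is no homogeneous $N$-set, the degree is bounded by some $\Delta(N)$. Otherwise, Ramsey's theorem gives a node $v$ with $N$ neighbours $u$ that have the same entry $M_{vu}$ and the same mutual entry $a\le0$. Their mean satisfies $\|z\|^2\le m/N+\eta$ and $|\langle z,p_v\rangle|\ge1-\eta$, which is impossible for large $N$ and small $\eta$.

Take $r$ from Proposition 1 with $\Delta=\Delta(N)$ and $\gamma=\theta/\Delta$. If the model error is at most a suitable $\eta^*(N)<\theta\Delta^{-r-1}$, then $M+\theta I$ is an $r$-definite network. When $\operatorname{tr}M\le\tau$, it has an $r$-generating set of size at most

$$\mu=(c(K)/K)(\tau+\theta n)+\theta n.$$

Since $\binom{n^2}{j}\le n^je^n$, there are at most $2^{O(n)}n^\mu$ choices for this set, its entries and the diagonal. To recover the rest of $M$, repeatedly query the first unqueried pair joined by a path of fewer than $r$ known edges. There are at most $n\Delta^r$ queries, each with at most $2m+1$ answers. Hence there are at most $2^{O(n)}n^\mu$ such matrices.

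*The general case.* Put $J=\lceil m/\theta\rceil+1$ and let $\eta_J$ be small. For $i=J,\dots,1$, choose first a large $N_i\ge J/\theta$ and then $\eta_{i-1}\le\eta^*(N_i)$. By Lemma 8, we can do this so that centring disjoint homogeneous $N_i$-sets turns an $\eta_{i-1}$-model into an $\eta_i$-model. Set $\eta=\eta_0$.

In round $i=1,2,\dots$, take a maximal family of disjoint homogeneous $N_i$-sets. If they cover at least $\theta n$ nodes, centre them and continue. Otherwise, stop. Each completed round lowers the trace by at least the number of covered nodes, so we stop by round $J$.

Let the final matrix $M^*$ have trace $\tau$. Deleting fewer than $\theta n$ nodes leaves a matrix of the kind already counted. By Lemma 7, there are at most $2^{O(n)}n^{\mu+O_m(\theta n)}$ choices for $M^*$.

The centred sets have total size at most $mn-\tau$, so they can be specified in $2^{O(n)}n^{mn-\tau}$ ways. There are at most $\theta n$ of them, so Lemma 8 contributes a further factor $n^{O_m(\theta n)}$. Since $c(K)\ge K$,

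$$(mn-\tau)+(c(K)/K)(\tau+\theta n)\le c(K)n.$$

Summing over $\tau$ and the stopping round gives the result. □

**Corollary 1** *For fixed $m$, there are at most $n^{(c(m)+o(1))n}$ integer psd matrices of order $n$ with diagonal at most $m$. The exponent is attained if $m\le7$ or $m$ is even.*

*Proof* The bound follows from Proposition 2. For $m\le7$, use Lemma 2. For even $m\ge8$, use the matrices $mI+A$ given by Lemma 3 and (1), with $d=m^2/4+1$. □

### 4.3 The five polytopes

For the cut and boolean quadric polytopes, we first remove a large common part of the Gram vectors. We do this by an energy argument in the style of Frieze and Kannan [8].

**Proposition 3** *Fix positive integers $B$ and $4R$. At most $n^{(c(\lfloor R\rfloor)+o(1))n}$ integer matrices with diagonal at most $B$ are Gram matrices of $n$ points on a sphere of squared radius $R$, with arbitrary centre.*

*Proof* Fix $\theta>0$ and take $\eta$ sufficiently small. Start with all nodes in one class. In each round, split every class that is not $\eta$-flat according to the sign of $\langle p_u-z,w\rangle$, where $z$ is its mean and $w$ is a unit vector violating flatness.

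These inner products have mean square greater than $\eta$ and absolute value at most $2\sqrt B$. Their mean absolute value is therefore at least $\eta/(2\sqrt B)$. So splitting a class $S$ lowers the sum of squared distances to the class means by at least $|S|\eta^2/(4B)$. This sum is initially at most $Bn$. After boundedly many rounds, all but $\theta n$ nodes thus lie in flat classes. Centre these classes, using Lemma 8.

If $o$ is the centre of the sphere, then

$$\|p_u-z\|^2=R-\|z-o\|^2-2\langle p_u-z,z-o\rangle.$$

By flatness and $\|z-o\|^2\le R$, this is at most $R+1/8$ for all but a fraction $256R\eta$ of each flat class. Since $4R$ is an integer, the new diagonal is at most $\lfloor R\rfloor$ outside a set of at most $2\theta n$ nodes.

Apply Proposition 2 outside this set, and Lemma 7 to the exceptional rows. Specifying the classes and undoing the centring costs a factor $2^{O(n)}$. The resulting exponent is $c(\lfloor R\rfloor)+O_B(\theta)$. □

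**Theorem 1** *Let $m=k$ for $\mathcal P$, $\mathrm{CPP}$ and $\mathrm{MCUT}$, let $m=\lfloor k/2\rfloor$ for $\mathrm{CUT}$, and let $m=\lfloor k/4\rfloor$ for $\mathrm{BQP}$. In each case,*

$$m\le\underline e(Q,k)\le\overline e(Q,k)\le c(m).$$

*In particular, both exponents equal $m$ when $m\le7$.*

*Proof* Lemmas 1 and 2 give the lower bounds. Corollary 1 gives the upper bound for $\mathcal P$, and hence for $\mathrm{CPP}$ and $\mathrm{MCUT}$.

An integer point of $k\,\mathrm{BQP}_n$ is an integer matrix $\sum_S\lambda_S\chi_S\chi_S^T$, where the $\chi_S$ are incidence vectors, $\lambda\ge0$ and $\sum_S\lambda_S=k$. Its Gram vectors $(\sqrt{\lambda_S}\,\chi_S(i))_S$ have squared distance $k/4$ from $(\sqrt{\lambda_S}/2)_S$. So Proposition 3 applies.

For an integer point $y\in k\,\mathrm{CUT}_n$, put $y_{ii}=0$. The matrix $(k/2-y_{ij})$ is psd, so let $u_i$ be its Gram vectors. The vectors $p_i=u_i-u_n$ lie on a sphere of squared radius $k/2$. Their inner products $y_{in}+y_{jn}-y_{ij}$ are integers of size at most $2k$, and they determine $y$. Proposition 3 applies again. □

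The last paragraph used only semidefiniteness. Its bound therefore also holds for the standard semidefinite relaxation of the cut polytope.

## 5 Lower bounds

The matrices $mI+A$ in Corollary 1 are psd, but we need matrices in $m\,\mathcal C_q$. Direct hyperplane rounding would lose a constant factor in the exponent. We avoid this loss by rounding in stages. Two lemmas are given in Sect. 5.1, the procedure in Sect. 5.2, and its consequences in Sect. 5.3.

Throughout, $q\in\{2,3\}$ and a *root* is a $q$th root of unity. Random variables are real if $q=2$ and complex if $q=3$. A random variable or vector is *symmetric* if multiplication by a root preserves its distribution. The use of cube roots for partitions follows Goemans and Williamson [9].

### 5.1 Two rounding lemmas

The first lemma uses Krivine's method [12].

**Lemma 9** *If $D$ is real and symmetric, with zero diagonal and $\|D\|\le1/8$, then $I+D\in\mathcal C_q$.*

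*Proof* Let $S_{uv}=\sin(2\pi D_{uv})$. The operator norm is submultiplicative for entrywise products, so $\|S\|\le\sinh(\pi/4)<1$. The signs $s_v$ of a centred Gaussian vector with covariance $I+S$ satisfy $\mathbb E[s_us_v]=(2/\pi)\arcsin S_{uv}=4D_{uv}$. Given these signs, choose independent roots with means $s_v/2$. □

**Lemma 10** *There are a constant $\delta_0>0$ and a randomised rule, mapping each finite vector $Y$ to a scalar $\zeta$, with the following properties.*

(a) *Call $Y$ good if $\sum_a|Y_a|^2\le0.52$ and $\max_a|Y_a|\le\delta_0$. If $Y$ is good, then $\zeta$ is a root. Otherwise, $\zeta=\sum_aY_a$.*

(b) *Multiplying $Y$ by a root multiplies $\zeta$ by that root, in distribution.*

(c) *If the $Y_a$ are independent, symmetric and finitely valued, then $\mathbb E[\zeta\mid Y_a]=Y_a$ for every $a$.*

*Proof* Let $z$ be a fixed good vector and let the $\omega_a$ be independent uniform roots. We first find a random root $\zeta$ with $\mathbb E[\zeta\bar\omega_a]=z_a$ for all $a$. The attainable vectors form a compact convex set with support function

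$$H(u)=\mathbb E\,\psi\Big(\sum_au_a\omega_a\Big),\qquad\psi(s)=\max_{\text{roots }\omega}\operatorname{Re}(\omega\bar s).$$

It suffices to show that $|\langle z,u\rangle|\le H(u)$ when $\|u\|=1$.

The sum $\sum_au_a\omega_a$ has second absolute moment 1 and fourth absolute moment at most 3. By Hölder's inequality, its first absolute moment is at least $1/\sqrt3$. Since $\psi(s)\ge|s|/2$, we get $H(u)\ge1/4$.

Let $u'$ retain the coordinates of $u$ of modulus at most $\tau$, and take $\delta_0=\tau/1000$. Then

$$|\langle z,u\rangle|\le0.001+0.722\|u'\|.$$

This settles the case $\|u'\|\le1/4$. For a standard Gaussian, the mean of $\psi$ is $\sqrt{2/\pi}$ if $q=2$ and $\sqrt{27/(16\pi)}$ if $q=3$. Both exceed $0.73$. If $\tau$ is small enough and $\|u'\|\ge1/4$, Jensen's inequality and Lindeberg's central limit theorem give $H(u)\ge H(u')\ge0.73\|u'\|$. This settles the other case.

Now multiply $\zeta$ and all the $\omega_a$ by a common independent uniform root. Their joint distribution becomes symmetric, so $\mathbb E\zeta=0$ and $\mathbb E[\zeta\mid\omega_a]=z_a\omega_a$.

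To define the rule on a good $Y$, discard its zero coordinates. Write $Y_a=z_a\omega_a$, where $z_a$ is a fixed representative of $Y_a$ modulo multiplication by roots, and draw $\zeta$ from the conditional distribution just constructed. Properties (a) and (b) are immediate. In (c), the $\omega_a$ are independent and uniform given $z$, and goodness depends only on $z$. So the identity holds conditionally on $z$, whether or not $z$ is good. □

### 5.2 Sequential rounding

Our procedure predicts each new variable linearly from the earlier ones, as in Qaqish's method for simulating binary data [17]. That method requires the prediction to stay within the range of the variable. Lemma 10 replaces this requirement by a variance condition, and on our graphs the variance is at most about $1/2$.

**Proposition 4** *Let $0<\beta<1/2$ and $\theta>0$. There are $d_0$ and $g$ with the following property. Let $d\ge d_0$, and let $A$ be a signed adjacency matrix of order $n$, with maximum degree at most $d$, girth greater than $g$ and $\|A\|\le2\sqrt d$. Then some set $U$ of at least $(1-\theta)n$ nodes satisfies*

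$$I+\rho A_{UU}\in\mathcal C_q\qquad(0\le\rho\le\beta/\sqrt d).$$

*Proof* Fix $\beta'\in(\beta,1/2)$. Put $X=I+\beta'A/\sqrt d$ and $\sigma=1-2\beta'$, so that $\sigma I\preceq X\preceq2I$.

Expand $(X^{-1})_{vv}$ in powers of $A$. Closed walks of length at most $g$ trace trees. None has odd length, and at most $\mathrm{Cat}_j\,d^j$ have length $2j$, where $\mathrm{Cat}_j$ is the Catalan number. The longer walks contribute at most $(2\beta')^g/\sigma$. Since $\sum_j\mathrm{Cat}_j(\beta')^{2j}<2$, a large $g$ ensures $(X^{-1})_{vv}\le2$. By Schur complements,

$$X_{vW}X_{WW}^{-1}X_{Wv}\le1/2\qquad(v\notin W). \tag{4}$$

*Constants.* Put $\lambda=\beta/\beta'$. Choose $\varepsilon>0$ with

$$3\varepsilon\le\sigma/2,\qquad\frac{(1+\varepsilon)^2}{1-3\varepsilon/\sigma}\le1.02,\qquad\frac{4\varepsilon\lambda}{1-\lambda}\le\frac18.$$

We use a theorem of Bourgain and Tzafriri [1], which also follows from paving [15]. It gives a $\delta>0$ such that every symmetric matrix with zero diagonal and norm at most 4 has a principal submatrix of norm at most $\varepsilon$ on at least a fraction $\delta$ of its indices.

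Choose $T$ with $(1-\delta)^T\le\theta$, and a real polynomial $p$ with $|sp(s)-1|\le\varepsilon/(2T)$ on $[\sigma/2,3]$. Define $r_0=0$, $r_t=(2\deg p+1)r_{t-1}+1$ and $r=r_T$. Take $g>6r+1$. Implied constants below do not depend on $d$, $n$ or $A$.

*The construction.* We choose disjoint, non-random sets $U_1,\dots,U_T$, and define variables $\zeta_v$ on them. Each node has its own independent random seed. Before stage $t$, let $W=U_1\cup\dots\cup U_{t-1}$ and $C=\mathbb E[\zeta_W\zeta_W^*]$. We maintain that $\zeta_W$ is symmetric, that $C$ is real, and that

$$\|C-X_{WW}\|\le3\varepsilon. \tag{5}$$

Let $Z$ be the complement of $W$, and define

$$y=p(C)\zeta_W,\qquad h=X_{ZW}\,y,\qquad G=\mathbb E[hh^*].$$

By (5) and the choice of $p$,

$$0\preceq G\preceq1.02\,X_{ZW}X_{WW}^{-1}X_{WZ}\preceq1.02\,X_{ZZ}.$$

Thus $G_{vv}\le0.51$ by (4), and the off-diagonal part of $G-X_{ZZ}$ has norm at most 4. Choose $U_t\subseteq Z$, with $|U_t|\ge\delta|Z|$, on which this part has norm at most $\varepsilon$.

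For $v\in U_t$, obtain $\zeta_v$ by applying Lemma 10 to the variables $Y_a=X_{va}y_a$, where $a$ ranges over the neighbours of $v$ in $W$. Their sum is $h_v$. Put $\xi_v=\zeta_v-h_v$. Symmetry is preserved by Lemma 10(b).

*Locality.* For $v\in U_t$, let $D_v$ consist of the nodes reached from $v$ by paths of length at most $r_t$ whose other nodes lie in $W$. We claim that $\zeta_v$ and $h_v$ depend only on the seeds in $D_v$, and are linear combinations of the $\xi_u$ with $u\in D_v$. Indeed, by induction, $C_{uw}$ vanishes unless $D_u$ meets $D_w$. Each multiplication by $C$ therefore moves a distance at most $2r_{t-1}$ within $W$, and the claim follows from the recurrence for $r_t$.

Call the components of the tree $B_r(v)-v$ the *arms* at $v$. The variables $Y_a$ depend on different arms, so they are independent. They are also symmetric. The ball $B_{3r}(v)$ induces a tree, so a connected subset of $B_{3r}(v)-v$ meets at most one arm. Lemma 10 now gives

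$$\mathbb E[\xi_v\mid\text{seeds in }S]=0\quad\text{for every connected }S\subseteq B_{3r}(v)-v. \tag{6}$$

*Covariances.* Let $w\in W\cup U_t$ with $w\ne v$. The connected set $D_w$ avoids $v$, and either misses $B_r(v)$ or lies in $B_{3r}(v)$. By independence or (6), $\xi_v$ is uncorrelated with $\zeta_w$ and $h_w$. Hence

$$\mathbb E[\zeta_{U_t}\zeta_W^*]=X_{U_tW}\,p(C)C,\qquad\mathbb E[\zeta_v\bar\zeta_w]=G_{vw}\quad(v,w\in U_t,\ v\ne w). \tag{7}$$

*Moments.* We show by induction on the stage that $y_a$, $h_v$ and $\xi_v$ have $L^s$ norm $O_s(1)$ for every $s\ge2$. The vector $\zeta_W$ is obtained from $\xi_W$ by at most $T$ triangular maps of bounded norm. Thus $y_a=\sum_wb_w\xi_w$, where $\|b\|=O(1)$ and $b$ is supported in $B_r(a)$.

Fix an earlier set $U_j$, and list its nodes in $B_r(a)$ by non-decreasing distance from $a$. For a listed node $w$, take the sets $D_{w'}$ of all its predecessors, together with the shortest paths from $a$ to those predecessors. Their union is connected, avoids $w$, and lies in $B_{3r}(w)$. By (6), the listed variables $\xi_w$ are martingale differences.

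Burkholder's inequality [2], with Minkowski's inequality, states that martingale differences satisfy

$$\Big\|\sum_wb_w\xi_w\Big\|_{L^s}\le O_s(1)\Big(\sum_wb_w^2\,\|\xi_w\|_{L^s}^2\Big)^{1/2}.$$

Summing over $j$ bounds $y_a$. So each $Y_a$ has $L^s$ norm $O_s(d^{-1/2})$. The same inequality bounds their sum $h_v$, and $|\xi_v|\le1+|h_v|$ completes the induction.

*Errors.* The sum $\sum_a|Y_a|^2$ has mean $G_{vv}\le0.51$. By independence, its deviation from the mean has $L^s$ norm $O_s(d^{-1/2})$. Markov's inequality and a union bound over $a$ show that $Y$ fails to be good with probability $O_j(d^{-j})$, for every $j$. In particular, $\big|\mathbb E|\zeta_v|^2-1\big|\le\varepsilon$ for large $d$.

By (7), the new covariance matrix is real, and each of its diagonal blocks differs from that of $X$ by at most $2\varepsilon$ in norm. Each stage adds an off-diagonal block error of norm at most $\varepsilon/T$. This maintains (5).

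Finally, let $U=U_1\cup\dots\cup U_T$, so that $|U|\ge(1-\theta)n$. Replace each $\zeta_v$ that is not a root by an independent uniform root. Every covariance changes by $O_j(d^{-j})$ for every $j$, and covariances at distance greater than $2r$ remain zero. Each row has at most $d^{2r+1}$ affected entries, so the change has norm at most $\varepsilon$ for large $d$.

We have found $X_{UU}+D\in\mathcal C_q$, where $D$ has zero diagonal and $\|D\|\le4\varepsilon$. By Lemma 9,

$$I+\frac\beta{\sqrt d}A_{UU}=\lambda(X_{UU}+D)+(1-\lambda)\Big(I-\frac\lambda{1-\lambda}D\Big)\in\mathcal C_q.$$

Smaller values of $\rho$ follow by mixing with $I$. □

### 5.3 Consequences for the polytopes

**Theorem 2** *As $k\to\infty$, both $\underline e(Q,k)$ and $\overline e(Q,k)$ are*

- *$(1+o(1))k^2/32$ for $Q=\mathrm{CUT}$,*
- *$(1+o(1))k^2/128$ for $Q=\mathrm{BQP}$,*
- *between $(1-o(1))k^2/18$ and $(k^2+4)/8$ for $Q=\mathcal P$, $\mathrm{CPP}$ and $\mathrm{MCUT}$.*

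*Proof* The upper bounds are in Theorem 1. Fix $\beta<1/2$ and $\theta>0$, let $m$ be large, and put $d=\lfloor\beta^2m^2\rfloor$. Sign each graph from Lemma 3 according to (1), and apply Proposition 4 with $\rho=1/m$.

Let $A'$ agree with $A$ on $U\times U$ and vanish elsewhere. Using independent uniform roots outside $U$, we see that the integer matrix $mI+A'$ lies in $m\,\mathcal C_q$. Each $A'$ arises from at most $2^n(n+1)^{d\theta n}$ graphs. Therefore

$$\liminf_{n\to\infty}\frac{\log N_q(n,m)}{n\log n}\ge\Big(\frac12-\theta\Big)\lfloor\beta^2m^2\rfloor.$$

Since $\beta$ and $\theta$ are arbitrary, this lower limit is at least $(1-o(1))m^2/8$ as $m\to\infty$. Take $m=\lfloor k/2\rfloor$ or $\lfloor k/4\rfloor$ with $q=2$, or $m=2\lfloor k/3\rfloor$ with $q=3$, and apply Lemma 1. □

**Corollary 2** *As $n\to\infty$, the proportion of integer points of $kQ_n$ that are sums of $k$ vertices tends to zero for $\mathrm{BQP}$ with any fixed $k\ge4$. The same holds for $\mathcal P$, $\mathrm{CPP}$ and $\mathrm{MCUT}$ with any sufficiently large fixed $k$.*

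*Proof* There are at most $2^{kn}$ such sums in the first case and at most $(n+1)^{kn}$ in the others. Compare these with Theorems 1 and 2. □

## 6 Conclusions

For small dilations, sums of partition matrices account for the exponents of all five polytopes. For large dilations they are overtaken by sparse signed graphs. In the cut and boolean quadric cases, these graphs attain the semidefinite upper bound to leading order in $k$. Since $1/18>1/32$, Theorem 2 also gives a numerical counterpart to the observation in [13] that multicut polytopes are more complex than cut polytopes.

Three questions remain open. We have not determined the coefficient of $k^2$ for the binary psd polytope, only bounded it between $1/18$ and $1/8$. We do not know the first $k$ at which each linear formula in Theorem 1 fails. Finally, we have not shown that the upper and lower exponents coincide for every fixed $k$.
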